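# Matching the Best Smooth Policy by Regression and Resets under Bounded Context Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a reduction to regression can match the closed-loop loss of the best smooth policy when the expert lies outside the policy class. We show that it can, under two conditions. The learner must be able to reset a demonstration and watch it continue afresh. The contexts must be exogenous and stationary, with a past that raises the probability of any future by at most a factor $\kappa$.

For squared tracking loss, our reduction comes within $\varepsilon$ of every policy in a class with contraction rate $L<1$. For fixed $\kappa$, its cost is polynomial in $1/\varepsilon$ and $1/(1-L)$ and does not depend on the horizon $T$. This holds for policies affine in a state of any dimension, and for nonlinear policies with a state of fixed dimension, given regression over their one-step transition functions. A velocity penalty of weight $w$ can be included, at an additive loss of $\sqrt w/T$. The learned policy is deterministic but need not belong to the class. If either resets or bounded dependence is removed, black-box reductions can need exponentially many demonstrations or regression calls to reach a fixed accuracy.

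## 1 Introduction

Le, Yue and Carr [1] introduced smooth imitation learning to make a camera follow a game as a human operator would. The policy reads an external stream of contexts together with its own earlier actions. It is *self-smooth* if it contracts differences in those actions. They train such policies by repeated regression, and obtain a policy improvement bound that is free of the horizon [1, 2].

The aim of that work is the policy with the least loss on its own roll-outs. An improvement bound does not say how close one gets to it. Neither does the guarantee of DAgger [4], which evaluates the competing policy on the *learner's* states. The difficulty is that the best policy may compute a quantity that is useless for predicting the current action and becomes useful only in combination with later contexts. Regression on the current action does not detect such a quantity.

We show that resets solve this problem. They are available when demonstrations take place in a simulator whose state, including the expert's, can be saved. Fixing the past and resampling the future isolates the effect of one stretch of contexts. The main task is to combine these stretches when the contexts are dependent and their law is unknown, without losing a constant factor at every time step.

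## 2 Problem Setup

An episode consists of contexts $x_1,\dots,x_T\in\mathcal X$ and expert actions $y_1,\dots,y_T$ in the Euclidean unit ball $\mathbb B^d$. Neither depends on the learner's actions. Let $\omega_t$ be the complete history at time $t$, including $x_{1:t}$ and any hidden state of the environment and expert. All spaces are standard Borel. The expert may be random, have unlimited memory, and use information absent from the contexts.

**Policies and loss.** A policy $\pi$ updates a state $s_t=\pi(x_t,s_{t-1})\in\mathbb B^p$ from $s_0=0$. Its action $a_t$ is the first $d$ coordinates of $s_t$, so $p=d$ means that the state is the previous action. It is *$L$-self-smooth* if each $\pi(x,\cdot)$ is $L$-Lipschitz, with $L<1$. For $w\ge0$ and $a_0=0$, its loss is

$$J(\pi)=\frac1T\,\mathbb E\sum_{t=1}^T\Big(\|a_t-y_t\|^2+w\|a_t-a_{t-1}\|^2\Big).\tag{1}$$

Each policy is thus scored on its own roll-out, against the demonstrated trajectory. That trajectory is also what the virtual feedback of [1] steers toward.

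**Resets.** The learner may start an episode, save any $\omega_t$ without inspecting its hidden part, and draw independent continuations from it. Each fresh or continued run counts as one demonstration.

**Bounded dependence.** The contexts are stationary, and for a known $\kappa\ge1$ and every $t$,

$$\operatorname{Law}(x_{t+1:T}\mid\omega_t)\le\kappa\,\operatorname{Law}(x_{t+1:T})\quad\text{almost surely}.\tag{2}$$

Contexts drawn independently of the history have $\kappa=1$. Condition (2) also holds when the contexts are emitted by a stationary hidden Markov chain and depend on the history only through its current state, in either of two cases:

- the chain is finite and every stationary probability is at least $1/\kappa$, however slowly it mixes;
- the chain has transition density at most $\kappa$ with respect to its stationary law.

The learner is not told the law of the contexts.

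**Regression.** Let $\mathcal G$ be a class of functions $\mathcal X\to[-1,1]$ that contains the constant $1$ and is closed under multiplication by scalars in $[-1,1]$. The routine $Regress$ takes $m(\eta)$ independent examples from any distribution on $\mathcal X\times[-1,1]$. With probability at least $2/3$, it returns a function into $[-1,1]$ whose squared loss is within $\eta$ of the best in $\mathcal G$.

A procedure has *cost $Q$* if it makes $Q^{O(1)}$ calls to $Regress$, at an accuracy $\eta\ge Q^{-O(1)}$, and uses $Q^{O(1)}m(\eta)$ demonstrations, arithmetic operations and evaluations of returned functions. The exponents are absolute constants. The time to play and read a demonstration is not counted.

## 3 Our Contributions

Our main result, Theorem 4.1, is a reduction with approximation factor one under resets and bounded dependence. Theorem 5.1 shows that neither hypothesis can be dropped. These results relate to earlier work as follows.

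- **The benchmark is the best roll-out.** SEARN [3] and its smooth variant [1, 2] bound the change in loss between rounds. No-regret reductions [4, 5] compare policies on the states the learner visits. To our knowledge, Theorem 4.1 is the first polynomial reduction to regression that competes with the closed-loop optimum of these smooth classes for an arbitrary expert.
- **Misspecification is not amplified.** Rohatgi et al. [6] prove that next-token objectives amplify misspecification by a factor growing with the horizon, and give computational lower bounds; see also [7, 8]. Their loss and access model differ from ours. In our setting, resets remove the amplification, and expert queries at the learner's states do not. Resets have been studied in reinforcement learning under value realizability [9], which we do not assume.
- **The contexts may be dependent, with an unknown law.** Resampling part of an input is the idea behind [10, 11] and the learning of branching programs under product distributions [12]. Truncating singular values across cuts is standard for tensors [13, 14], and gives an improper agnostic learner for matrix product states [15]. These methods use a product inner product, which dependent contexts do not provide. Conditional sampling also allows one to learn low-rank sequence distributions [16, 17], but there the target itself has low rank. Our expert need not.

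The new ingredients are a recursion that pays for dependence only logarithmically many times, and an amortized analysis that avoids nesting one boosting loop inside another. We also use the bounded boosting argument of [18] and a resolvent potential of the kind used in online least squares [19].

## 4 Approach

### 4.1 Learning Reduction Approach

Choose $\alpha\in[0,1)$ with $w=\alpha/(1-\alpha)^2$. We smooth the expert's actions backward in time, and predict the result from the last $H$ contexts:

$$z_t=(1-\alpha)\sum_{j=t}^T\alpha^{j-t}y_j,\qquad \hat a_t=\alpha\,\hat a_{t-1}+(1-\alpha)\,\hat u_t.\tag{3}$$

Here $\hat u_t\in\mathbb B^d$ is the prediction of $z_t$, and $\hat a_t$ is the action of the learned policy $\hat\pi$. One predictor serves all $t>H$, and each $t\le H$ has its own. It remains to predict a target $z\in\mathbb B^d$ from a window $x_{1:H}$.

Split the window by a balanced binary tree of depth $h=\lceil\log_2H\rceil$. An internal node $I=(t_0,t_2]$ has children $I_1=(t_0,t_1]$ and $I_2=(t_1,t_2]$. Let $\mu_I$ be the law of $x_I$. Each node keeps a list $V_I$ of functions of $x_I$, called its dictionary. We write $\phi_I(x_I)$ for the vector of their values and $\Sigma_I=\mathbb E[\phi_I\phi_I^\top]$.

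A *test* at $I$ is a pair $(\omega,\ell)$. Here $\omega$ is a history saved at time $t_0$, or the symbol $\varnothing$ for a fresh episode. The label $\ell\in\mathbb R^k$ is computed from a completed episode and padded with zeros when needed. The test measures the correlations $\mathbb E[\ell f(x_I)\mid\omega]$ of functions $f$.

Two subroutines are given in Appendix A. $Fit$ returns an explicit function $g(x_I)$ that reproduces a test's correlations with a given family. $Compress$ returns a matrix that reduces a label to its $k$ principal directions.

**Algorithm 1** Window Prediction from Resets

**Require:** target $z$, routine $Regress$, rounds $N$, label dimension $k$, $\lambda=2^h$

1. Set every $V_I$ to the empty list.
2. **for** $n=1,\dots,N$ **do**
3. &emsp;For each $I$, form an empirical estimate $\hat\Sigma_I$ and set $v_I=(\hat\Sigma_I+\lambda)^{-1/2}\phi_I$.
4. &emsp;Call $Expand(\text{root},(\varnothing,z))$.
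5. &emsp;Append the queued functions to their dictionaries.
6. Fit $z$ by $C\phi_{\rm root}$ in squared loss, subject to $\|C\|_F\le1$.
7. **return** this predictor, projected onto $\mathbb B^d$.

**procedure** $Expand(I,(\omega,\ell))$

8. Let $\mathcal W=V_I\cup\mathcal G$ at a leaf. Otherwise let $\mathcal W=V_I\cup\{f_1f_2:f_1\in V_{I_1},f_2\in V_{I_2}\}$.
9. Set $g=Fit((\omega,\ell),\mathcal W)$ and queue the coordinates of $g/\kappa$ for $V_I$.
10. **if** $I$ is not a leaf, **for** $(\omega',\ell')\in\{(\omega,\ell),\ (\varnothing,g(x_I)/\kappa)\}$ **do**
11. &emsp;Run from $\omega'$ to time $t_1$, save $\omega''$, and call $Expand(I_2,(\omega'',\ell'))$.
12. &emsp;Set $\Lambda=Compress(\omega',\ell'\otimes v_{I_2})$ and call $Expand\big(I_1,(\omega',\kappa^{-1/2}\Lambda(\ell'\otimes v_{I_2}))\big)$.

Line 11 removes the left half of an interval by fixing it with a reset. Line 12 removes the right half by correlating with its dictionary. Regression is called only at the leaves, on single contexts.

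To see why one pass makes progress, fix a competing policy. Its behavior on each interval is a matrix-valued function of the contexts there. Suppose the root dictionary misses a part of that function which correlates with $z$. Then, in expectation, some function $g$ fitted during the pass correlates with a part missed by its own node's dictionary. The algorithm cannot tell which $g$ this is, so it keeps them all. The missed parts have bounded norm, so such passes cannot be frequent.

### 4.2 Theoretical Guarantee

Fix $\varepsilon\in(0,1)$ and put

$$B=\sqrt{1+4w},\qquad H_0=1+\Big\lceil\frac{\ln(16B^2/\varepsilon)}{1-L}\Big\rceil,\qquad \rho=\frac{\varepsilon(1-L)}{16B^2}.$$

We treat three kinds of policy class $\Pi$. Each has a width $S$ and a window length $H$.

- **(a) Affine policies.** Each $\pi(x,s)=A(x)s+b(x)$ is $L$-self-smooth, and the entries of $A$ and $b$ lie in $\operatorname{conv}\mathcal G$. Take $S=p+1$ and $H=\min\{H_0,T\}$.
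- **(b) Nonlinear policies.** Each $\pi$ is $L$-self-smooth. Fix a $\rho$-net $c_1=0,c_2,\dots,c_S$ of $\mathbb B^p$ with $S\le(3/\rho)^p$. Fix weights $\psi_j\ge0$ that sum to one, with $\psi_j$ supported within distance $\rho$ of $c_j$. We require each $x\mapsto\psi_j(\pi(x,c_i))$ to lie in $\operatorname{conv}\mathcal G$. Take $H=\min\{H_0,T\}$.
- **(c) Finite-state policies.** The state takes $S$ values $c_1=0,\dots,c_S$, and each $x\mapsto\mathbf 1\{\pi(x,c_i)=c_j\}$ lies in $\mathcal G$. No smoothness is required. Take $H=T$.

**Theorem 4.1 (Closed-Loop Optimality).** *Assume resets, stationary contexts satisfying (2), and a regression routine for $\mathcal G$. Let $\Pi$ be of kind (a), (b) or (c). For every expert, Algorithm 1 and the recursion (3) produce a deterministic causal policy $\hat\pi$ with*

$$\mathbb E\,J(\hat\pi)\le\inf_{\pi\in\Pi}J(\pi)+\varepsilon+\frac{\sqrt w}{T},$$

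*where the expectation is over training. The cost is*

$$Q=(4H)^{1+\log_2\kappa}\,\frac{S\,d\,B}{\varepsilon}.$$

In cases (a) and (b), the cost is bounded independently of $T$. Case (a) covers context-dependent linear autoregressors and is closed under the deterministic interpolation of [1].

If $\pi(\cdot,s)$ is a decision tree of bounded size for each $s$, the conditions on $\mathcal G$ in (b) and (c) hold for ordinary regression trees of that size. Case (c) therefore includes the smooth trees of [1] with quantized actions, even when they split on past actions. If $\mathcal X$ is finite, regression is averaging in a table, and no oracle is needed.

## 5 Necessity of the Assumptions

A learner is *black-box* if it has access to $\mathcal G$ and $\Pi$ only through $Regress$.

**Theorem 5.1 (Separation).** *Let $q$ be sufficiently large, $|\mathcal X|=2^q$, $T=50$, $d=p=1$ and $w=0$. For each setting below there is a family of instances, each with a policy $\pi$ of kind (a) with $L=1/2$, and an exact least-squares routine with $m(\eta)=O(q/\eta^2)$. Any black-box learner using at most $2^{q/4}$ demonstrations and regression calls has $\mathbb EJ(\hat\pi)\ge J(\pi)+1/10$ on some instance.*

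1. *The contexts are independent and there are no resets. The learner may query the expert at any state of its own during an episode.*
2. *There are resets and the contexts are stationary, but $\kappa=2^q$.*

On the first family, Theorem 4.1 with resets reaches excess loss $1/100$ using $O(1)$ regression calls and $O(q)$ demonstrations. So feedback simulated from recorded demonstrations cannot in general replace resets.

The positive result has limits. The learned policy lies outside $\Pi$ in general, and the polynomial exponents are large. Overlapping windows of continuous measurements, used as contexts, violate (2). We do not know whether the dependence on $\kappa$ and $H$ can be made jointly polynomial.

## A Smoothed Feedback, Policy Representation and Subroutines

### A.1 Smoothed Expert Feedback

The following identity is the classical spectral factorization of a quadratic tracking cost.

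**Lemma A.1.** *For any actions with $a_0=0$, let $u_t=(a_t-\alpha a_{t-1})/(1-\alpha)$. Then*

$$\sum_t\big(\|a_t-y_t\|^2+w\|a_t-a_{t-1}\|^2\big)+\frac{\alpha}{1-\alpha}\|a_T\|^2=\sum_t\big(\|u_t-z_t\|^2+\|y_t\|^2-\|z_t\|^2\big).$$

*Proof.* Sum the identity

$$\|a_t-\alpha a_{t-1}\|^2=\alpha\|a_t-a_{t-1}\|^2+(1-\alpha)\|a_t\|^2-\alpha(1-\alpha)\|a_{t-1}\|^2$$

and divide by $(1-\alpha)^2$. This matches the terms quadratic in $a$. Since $a_t=(1-\alpha)\sum_{j\le t}\alpha^{t-j}u_j$, we also have $\sum_t\langle a_t,y_t\rangle=\sum_t\langle u_t,z_t\rangle$. □

Note that $\|z_t\|\le1$, that $\alpha/(1-\alpha)\le\sqrt w$, and that $(1+\alpha)/(1-\alpha)=B$.

### A.2 Policies as Matrix Products

Let $E$ be $\mathbb R^S$ with a norm satisfying $\|\cdot\|_\infty\le\|\cdot\|_E\le\|\cdot\|_1$. A *chain of width $S$* is an $\mathbb R^d$-valued function

$$f(x_{1:H})=\theta\,F_1(x_1)\cdots F_H(x_H)\,\beta.$$

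Here $\theta:E\to\mathbb R$, $F_t(x):E\to E$ and $\beta:\ell_2^d\to E$ all have operator norm at most one, and each entry of $F_t$ lies in $\operatorname{conv}\mathcal G$. A chain takes values in $\mathbb B^d$. The algorithm does not need to know $E$.

**Lemma A.2.** *Let $\pi\in\Pi$. On the last $\min\{t,H\}$ contexts, there are chains $f,f'$ of width $S$ such that $\|f-a_t\|$ and $\|f'-a_{t-1}\|$ are at most $\Delta=\varepsilon/(8B^2)$. The same two chains work for all $t>H$.*

*Proof.* Start the policy from state $0$ at the beginning of the window. The initial state error is zero if $t\le H$, and at most one otherwise.

In case (a), let $E$ be the affine functions $s\mapsto c+\langle v,s\rangle$, with their supremum norm $|c|+\|v\|_2$ on $\mathbb B^p$. Let $F_t(x)$ be composition with $\pi(x,\cdot)$. This has norm at most one, since $\pi$ preserves the ball. Its entries are $0$, $1$, and the entries of $A$ and $b$. Let $\theta$ evaluate at $0$, and let $\beta$ give the action coordinates.

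In cases (b) and (c), let $E=\ell_\infty^S$. Let $F_t(x)$ be the stochastic matrix with entries $\psi_j(\pi(x,c_i))$ or $\mathbf 1\{\pi(x,c_i)=c_j\}$, respectively. Let $\theta=e_1^\top$, and let row $j$ of $\beta$ be the action at $c_j$. In case (c) the chain is exact. In case (b) it is the expected action of a run that is randomly rounded by at most $\rho$ at each step.

For $f'$, replace the last matrix by the identity. In cases (a) and (b), contraction leaves at most $L^{H_0-1}\le\Delta/2$ of the initial error. Rounding adds at most $\rho/(1-L)=\Delta/2$. □

### A.3 Fitting and Compressing Tests

Call a round *good* if $\|\hat\Sigma_I-\Sigma_I\|\le\lambda$ for all $I$. In a good round, $\mathbb E[v_Iv_I^\top]\preceq\mathrm{Id}$.

**Lemma A.3.** *In a good round, every test $(\omega,\ell)$ at a node $I=(t_0,t_2]$ satisfies, almost surely,*

$$\|\mathbb E[\ell\mid\omega_{t_2}]\|\le1,\qquad \mathbb E[\|\ell\|^2\mid\omega]\le k.\tag{4}$$

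*At an internal node, the vector $c=\mathbb E[\ell\otimes v_{I_2}\mid\omega_{t_1}]$ satisfies $\|c\|\le\sqrt\kappa$.*

*Proof.* Suppose the first bound in (4) holds at $I$, and write $\bar\ell=\mathbb E[\ell\mid\omega_{t_2}]$. For any matrix $Z$ with $\|Z\|_F=1$, condition (2) gives

$$\langle c,Z\rangle=\mathbb E[\langle\bar\ell,Zv_{I_2}\rangle\mid\omega_{t_1}]\le\big(\kappa\,\mathbb E\|Zv_{I_2}\|^2\big)^{1/2}\le\sqrt\kappa.$$

So $\|c\|\le\sqrt\kappa$, and Line 12 preserves the first bound. Line 11 preserves it too, and it holds for the labels $z$ and $g/\kappa$, because $Fit$ always keeps $\|g\|\le\kappa$. Induction proves it for every test.

Every label has the form

$$\ell=\kappa^{-r/2}\,\Gamma(\ell_0\otimes v),\qquad v=v_{J_1}\otimes\dots\otimes v_{J_r}.$$

Here $\|\ell_0\|\le1$, the $J_i$ are disjoint intervals to the right of $I$, and $\Gamma$ has $k$ rows and operator norm at most one. By Cauchy–Schwarz, $\|\ell\|^2\le\kappa^{-r}\sum_i\|\Gamma(e_i\otimes v)\|^2$.

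Apply (2) to these intervals from right to left. Their joint law given $\omega$ is at most $\kappa^r\prod_i\mu_{J_i}$. Under that product measure, $\mathbb E[vv^\top]\preceq\mathrm{Id}$. Hence $\mathbb E[\|\ell\|^2\mid\omega]\le\|\Gamma\|_F^2\le k$. □

**Lemma A.4 ($Fit$).** *Given a test satisfying (4), one can compute $g$ with $\|g(x_I)\|\le\kappa$ everywhere such that, with probability at least $1-\delta$,*

$$\big\|\mathbb E[\ell f(x_I)\mid\omega]-\mathbb E[g(x_I)f(x_I)]\big\|\le\zeta\quad\text{for all }f\in\mathcal W.\tag{5}$$

*The cost is polynomial in $\kappa$, $k$, $1/\zeta$, $1/\delta$ and the description size of the dictionaries and label.*

*Proof.* Run from $\omega$ to time $t_2$. Average $\ell$ over $\lceil4k/\zeta^2\rceil$ continuations, and project the average onto the unit ball to get $\hat\ell$. By (4), its expected distance from $\mathbb E[\ell\mid\omega_{t_2}]$ is at most $\zeta/2$. By (2), the functional $f\mapsto\mathbb E[\hat\ell f(x_I)\mid\omega]$ has a density $g^*$ with respect to $\mu_I$, and $\|g^*\|\le\kappa$ pointwise.

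Start from $g=0$. For coordinate $j$, draw an example $(x_I,r)$ by tossing a fair coin. On heads, run from $\omega$ and set $r=\hat\ell_j/\kappa$. On tails, run a fresh episode and set $r=-g_j(x_I)/\kappa$. Then $|r|\le1$ and

$$\mathbb E[rf]=\langle g_j^*-g_j,f\rangle_{\mu_I}/(2\kappa).$$

It suffices to make this at most $\gamma=\zeta/(4\kappa\sqrt k)$ in absolute value, for all $j$ and $f\in\mathcal W$.

The candidates for an update are the explicitly listed members of $\mathcal W$. At a leaf, add the outputs of logarithmically many calls to $Regress$ at accuracy $\gamma^2/2$. If some $f\in\mathcal G$ has $|\mathbb E[rf]|>\gamma$, then the function $\mathbb E[rf]\,f\in\mathcal G$ has loss at most $\mathbb Er^2-\gamma^2$. A successful call therefore returns $\hat f$ with $\mathbb E[r\hat f]\ge\gamma^2/4$.

Estimate all candidate correlations to within $\gamma^2/16$ on fresh examples. Stop if none has estimated magnitude at least $3\gamma^2/16$. If the estimates and calls succeed, (5) holds on stopping.

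Otherwise, add such a candidate to $g_j$ with the appropriate sign and coefficient $\kappa\gamma^2/4$, and project $g$ pointwise onto the ball of radius $\kappa$. This decreases $\|g^*-g\|_{\mu_I}^2$ by at least $\kappa^2\gamma^4/16$. That quantity starts at no more than $\kappa^2$, so we may cap the number of updates at $\lceil16/\gamma^4\rceil$. Hoeffding's inequality and a union bound give the failure probability. □

**Lemma A.5 ($Compress$).** *In a good round, let $c$ be as in Lemma A.3 and $M=\mathbb E[cc^\top\mid\omega]$. At polynomial cost, one can find $\Lambda$ with at most $k$ orthonormal rows such that, with probability at least $1-\delta$, the projection $P=\mathrm{Id}-\Lambda^\top\Lambda$ satisfies $\|PMP\|\le3\kappa/k$.*

*Proof.* Sample histories $\omega_{t_1}$ from $\omega$. At each one, estimate $c$ by averaging over continuations and projecting onto the ball of radius $\sqrt\kappa$. We have $\mathbb E[\|\ell\otimes v_{I_2}\|^2\mid\omega]\le k|V_{I_2}|$, so polynomially many runs give an empirical matrix with $\|\hat M-M\|\le\kappa/k$.

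Let the rows of $\Lambda$ be the top $k$ eigenvectors of $\hat M$, or all of them if there are fewer. Since $\operatorname{tr}M\le\kappa$, the $(k+1)$-st eigenvalue of $M$ is at most $\kappa/k$. That of $\hat M$ is then at most $2\kappa/k$, and the claim follows. □

## B Theoretical Analysis

### B.1 The Guarantee for One Window

**Theorem B.1.** *Suppose a window $x_{1:H}$ satisfies (2), resets are available, and $z\in\mathbb B^d$ is observed when the episode ends. At the cost $Q$ of Theorem 4.1, Algorithm 1 returns $\hat u$ with*

$$\mathbb E\|\hat u-z\|^2\le\mathbb E\|f-z\|^2+\varepsilon$$

*for every fixed $f=\sum_ib_if_i$, where the $f_i$ are chains of width $S$ and $\sum_i|b_i|\le B$.*

**Parameters.** Choose, in this order,

$$W=2(5\kappa^{3/2})^h,\qquad \xi=\frac{\varepsilon}{20BW},\qquad N=\Big\lceil\frac{2\lambda\kappa^2S^4}{\xi^2}\Big\rceil,\qquad k=\max\Big\{d,\Big\lceil\frac{36\kappa^4S^4}{\xi^2}\Big\rceil\Big\},$$

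$$D=N\lambda k,\qquad \zeta=\frac{\xi}{2S^3D},\qquad \delta=\frac{\xi}{3\sqrt\kappa S^2}.$$

A node at depth $j$ receives $2^j\le\lambda$ calls per round, so every dictionary has at most $D$ members. These members are bounded by one. Polynomially many samples therefore make each round good with probability at least $1-\delta$.

All parameters and their reciprocals are $Q^{O(1)}$. The functions are stored in one circuit with shared subexpressions, and each call adds polynomially many gates. This proves the cost bound.

**Surrogates.** Fix a round. Define $U_I:\mathbb R^{|V_I|}\to L^2(\mu_I)$ by $U_Ib=\langle b,\phi_I\rangle$, and let

$$R_I=U_I(\Sigma_I+\lambda)^{-1}U_I^*.$$

Then $0\preceq R_I\preceq\mathrm{Id}$. We use two bounds on coefficients.

- **(R1)** The coefficient vector of $R_If$ in $\phi_I$ has Euclidean norm at most $\|f\|$. This holds because $\|(\Sigma_I+\lambda)^{-1}U_I^*\|\le1/(2\sqrt\lambda)$.
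- **(R2)** In a good round, $R_If=\langle\chi(f),v_I\rangle$, where $\chi$ is linear and $\|\chi(f)\|^2\le2\|f\|^2$. Take $\chi=(\hat\Sigma_I+\lambda)^{1/2}(\Sigma_I+\lambda)^{-1}U_I^*$ and use $\hat\Sigma_I+\lambda\preceq2(\Sigma_I+\lambda)$.

Fix one chain. Let $F_I$ be the ordered product of its matrices over $I$. Its entries lie in $[-1,1]$. Apply $R_I$ entrywise to get $\tilde F_I$, and write $X_I=F_I-\tilde F_I$ for the part that the dictionary misses. Each entry of $X_I$ has norm at most one in $L^2(\mu_I)$.

The *error* of a test $\tau=(\omega,\ell)$ at $I$ is

$$\operatorname{err}(\tau)=\sup_{\beta}\big\|\mathbb E[X_I(x_I)\,\beta\,\ell\mid\omega]\big\|_E,$$

where $\beta:\ell_2^k\to E$ ranges over operators of norm at most one. The rows of any such $\beta$ have Euclidean norm at most one. So for every matrix-valued function $Y$,

$$\big\|\mathbb E[Y\beta\ell\mid\omega]\big\|_E\le\sum_{i,j}\big\|\mathbb E[Y_{ij}\ell\mid\omega]\big\|.\tag{6}$$

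With (2) and (4), this gives $\operatorname{err}(\tau)\le\sqrt\kappa S^2$. For the root test, that bound holds even if the round is not good.

**Lemma B.2 (Splitting).** *In a good round, let $\tau=(\omega,\ell)$ be a test at an internal node $I$. Let $\tau^R$ and $\tau^L$ be the tests made from it in Lines 11 and 12. If $Compress$ succeeds, then for every $\beta$ of norm at most one,*

$$\big\|\mathbb E[(F_I-\tilde F_{I_1}\tilde F_{I_2})\beta\ell\mid\omega]\big\|_E\le\mathbb E_{\omega''}\operatorname{err}(\tau^R)+\sqrt{2\kappa}\operatorname{err}(\tau^L)+\frac{3\kappa S^2}{\sqrt k}.$$

*Proof.* Write

$$F_I-\tilde F_{I_1}\tilde F_{I_2}=F_{I_1}X_{I_2}+X_{I_1}\tilde F_{I_2}.$$

Given $\omega''=\omega_{t_1}$, the matrix $F_{I_1}$ is fixed and has norm at most one. So the first term contributes at most $\mathbb E_{\omega''}\operatorname{err}(\tau^R)$.

For the second term, apply (R2) to the entries of $F_{I_2}\beta$. This gives a fixed matrix $\beta'$ with $\tilde F_{I_2}\beta\ell=\beta'(\ell\otimes v_{I_2})$. For any functional $\vartheta$ on $E$ of norm at most one, linearity of $\chi$ gives

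$$\|\vartheta\beta'\|^2=\sum_{j=1}^k\big\|\chi\big((\vartheta F_{I_2}\beta)_j\big)\big\|^2\le2\,\mathbb E\|\vartheta F_{I_2}\beta\|^2\le2.$$

Thus $\beta'$ has norm at most $\sqrt2$ as a map into $E$. Writing $\ell^L$ for the label of $\tau^L$, we have

$$\beta'(\ell\otimes v_{I_2})=\sqrt\kappa\,\beta'\Lambda^\top\ell^L+\beta'P(\ell\otimes v_{I_2}).$$

The first summand contributes at most $\sqrt{2\kappa}\operatorname{err}(\tau^L)$. In the second, conditioning on $\omega_{t_1}$ replaces $\ell\otimes v_{I_2}$ by $c$. Let $\beta'_j$ be row $j$ of $\beta'$. By Cauchy–Schwarz, (2) and Lemma A.5, the contribution is at most

$$\sum_{i,j}\mathbb E\big[\,|(X_{I_1})_{ij}|\,|\langle\beta_j',Pc\rangle|\ \big|\ \omega\big]\le S^2\sqrt\kappa\,\sqrt{6\kappa/k}\le\frac{3\kappa S^2}{\sqrt k}.\qquad\square$$

The width $S$ appears only in the additive term, so it does not compound down the tree.

Next, for a call at $I$ that fits $g$, define its *progress*

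$$\nu=\sum_{i,j}\big\|\mathbb E[g\,(X_I)_{ij}]\big\|.$$

**Lemma B.3 (One Call).** *In a good round, consider a call with test $\tau$, and let $\sigma=(\varnothing,g/\kappa)$. Then, with the expectation over the randomness of this call,*

$$\operatorname{err}(\tau)\le\mathbb E\Big[\nu+3\xi+\operatorname{err}(\tau^R)+\sqrt{2\kappa}\operatorname{err}(\tau^L)+\kappa\operatorname{err}(\sigma^R)+\kappa\sqrt{2\kappa}\operatorname{err}(\sigma^L)\Big].$$

*At a leaf, the last four terms are absent.*

*Proof.* The calls to $Fit$ and $Compress$ fail with total probability at most $3\delta$. That event contributes at most $3\delta\sqrt\kappa S^2=\xi$. Suppose they succeed.

Fix $\beta$. Write $\tau[Y]=\mathbb E[Y\beta\ell\mid\omega]$, and define $\sigma[Y]$ likewise. At an internal node,

$$\tau[X_I]=\kappa\sigma[X_I]+(\tau-\kappa\sigma)[\tilde F_{I_1}\tilde F_{I_2}-\tilde F_I]+(\tau-\kappa\sigma)[F_I-\tilde F_{I_1}\tilde F_{I_2}].$$

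The first term has norm at most $\nu$, by (6).

In the second term, (R1) shows that each matrix entry is a combination of members of $\mathcal W$ whose coefficients have total magnitude at most $SD+\sqrt D$. Using (5) entrywise as in (6), this term is at most $2S^3D\zeta=\xi$.

For the third term, apply Lemma B.2 to $\tau$ and to $\sigma$ separately. The additive errors total $(1+\kappa)\,3\kappa S^2/\sqrt k\le\xi$.

At a leaf, write $\tau[X_I]=\kappa\sigma[X_I]+(\tau-\kappa\sigma)[F_I-\tilde F_I]$. The entries of $F_I$ lie in $\operatorname{conv}\mathcal G$, so (5) bounds the last term by $S^2(1+\sqrt D)\zeta\le\xi$. □

The tree of calls has the same shape in every round. We can therefore follow one position in it from round to round.

**Lemma B.4 (Total Progress).** *At every position in the tree of calls, the progress values $\nu_1,\dots,\nu_N$ satisfy $\frac1N\sum_n\nu_n\le\xi$, whether or not the rounds are good.*

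*Proof.* Let the position belong to node $I$. On $L^2(\mu_I)$, let $A_n=\lambda+\sum_{f\in V_I}f\otimes f$ at the start of round $n$, and let $G_n=A_{n+1}-A_n$. In that round, $\mathrm{Id}-R_I=\lambda A_n^{-1}$.

At most $\lambda$ vector functions $g/\kappa$ are queued in the round, each of pointwise norm at most one. Hence $\operatorname{tr}G_n\le\lambda$, and so $G_n\preceq A_n$. Apply the inequality $1-(1+r)^{-1}\ge r/2$, valid on $[0,1]$, to $A_n^{-1/2}G_nA_n^{-1/2}$. This gives

$$A_n^{-1}G_nA_n^{-1}\preceq2\,(A_n^{-1}-A_{n+1}^{-1}).$$

Let $f$ be an entry of $F_I$. It is the same function in every round. Let $g_n$ be the function fitted at our position in round $n$. Telescoping,

$$\sum_n\big\|\mathbb E[g_n\cdot\lambda A_n^{-1}f]\big\|^2\le\kappa^2\lambda^2\sum_n\langle f,A_n^{-1}G_nA_n^{-1}f\rangle\le2\kappa^2\lambda^2\langle f,A_1^{-1}f\rangle\le2\kappa^2\lambda.$$

Use Cauchy–Schwarz in $n$ and sum over the $S^2$ entries. The average progress is at most $\kappa S^2\sqrt{2\lambda/N}\le\xi$. □

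*Proof of Theorem B.1.* The four weights in Lemma B.3 sum to $(1+\kappa)(1+\sqrt{2\kappa})\le5\kappa^{3/2}$. Unroll that lemma from the root in a good round. The root error $\operatorname{err}_n$ is then at most a weighted sum of $\mathbb E[\nu+3\xi]$ over positions, with fixed weights of total at most $W$.

A round that is not good contributes at most $\delta\sqrt\kappa S^2\le\xi$ in expectation. By Lemma B.4,

$$\frac1N\sum_n\mathbb E\operatorname{err}_n\le4W\xi+\xi\le\frac{\varepsilon}{4B}.\tag{7}$$

Let $\bar z=\mathbb E[z\mid x_{1:H}]$, and let $R_n$ be the root operator in round $n$, applied to each coordinate. For a single chain $f_i=\theta F_{\rm root}\beta$,

$$|\langle\bar z,f_i-R_nf_i\rangle|=|\theta\,\mathbb E[X_{\rm root}\beta z]|\le\operatorname{err}_n.$$

Apply (7) to each $f_i$. By linearity,

$$\frac1N\sum_n\mathbb E\langle\bar z,f-R_nf\rangle\le\frac\varepsilon4.\tag{8}$$

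Now fix the training run. Since $R_n^2\preceq R_n$,

$$\mathbb E\|R_n\bar z-z\|^2\le\mathbb E\|z\|^2-\|R_n\bar z\|^2.$$

Expanding the square also gives

$$\mathbb E\|f-z\|^2=\mathbb E\|z\|^2-\|R_n\bar z\|^2+\|f-R_n\bar z\|^2-2\langle\bar z,f-R_nf\rangle.$$

So the loss of $R_n\bar z$ exceeds that of $f$ by at most $2\langle\bar z,f-R_nf\rangle$.

Dictionaries only grow, so by (R1) every $R_n\bar z$ is feasible in Line 6. By (8), the best feasible loss is at most $\mathbb E\|f-z\|^2+\varepsilon/2$ in expectation. Line 6 is a convex problem with $\|\phi_{\rm root}\|^2\le N$. Projected stochastic gradient descent solves it to expected error $\varepsilon/2$ with $O(N^2/\varepsilon^2)$ fresh episodes. The final projection cannot increase the loss, because $z\in\mathbb B^d$. □

### B.2 Proof of Theorem 4.1

For each $t\le H$, run Algorithm 1 on $(x_{1:t},z_t)$ with accuracy $\varepsilon/2$. If $T>H$, run it once more on $(x_{t-H+1:t},z_t)$, with $t$ uniform on $\{H+1,\dots,T\}$ and stored as part of the initial history. By stationarity the law of this window does not depend on $t$, so it satisfies (2). There are at most $H+1$ runs, which preserves the cost bound.

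Fix $\pi\in\Pi$, and let $u_t$ be defined from its actions as in Lemma A.1. Take $f,f'$ from Lemma A.2 and set $\tilde u=(f-\alpha f')/(1-\alpha)$. Its coefficients have total magnitude $B$. We have $\|\tilde u-u_t\|\le B\Delta$, and both vectors have norm at most $B$. Hence

$$\|\tilde u-z_t\|^2\le\|u_t-z_t\|^2+4B^2\Delta=\|u_t-z_t\|^2+\varepsilon/2.$$

Theorem B.1 now gives

$$\frac1T\,\mathbb E\sum_t\|\hat u_t-z_t\|^2\le\frac1T\,\mathbb E\sum_t\|u_t-z_t\|^2+\varepsilon.$$

Apply Lemma A.1 to both policies. The terminal term is nonnegative for $\hat\pi$ and at most $\sqrt w$ for $\pi$. Therefore $\mathbb EJ(\hat\pi)\le J(\pi)+\varepsilon+\sqrt w/T$. The algorithm does not depend on $\pi$, so we may take the infimum. □

### B.3 Proof of Theorem 5.1

**Instances.** Draw independent uniformly random functions $f_1,f_2:\mathcal X\to\{\pm1\}$. Let

$$K_0=\Big\{f\in[-1,1]^{\mathcal X}:\sum_xf(x)^2\le q\Big\},\qquad K=\operatorname{conv}(K_0\cup\{1,-1\}),$$

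$$\mathcal G=K\cup[-1,1]f_1\cup[-1,1]f_2,\qquad \pi(x,s)=\tfrac12\big(f_1(x)+f_2(x)s\big).$$

On any $m$ points, $K_0$ has Rademacher complexity at most $\sqrt{q/m}$, by Cauchy–Schwarz. That of $\mathcal G$ is therefore $O(\sqrt{q/m})$, and least squares has $m(\eta)=O(q/\eta^2)$.

Define the *decoy routine* to return the minimum-norm least-squares solution over $K$. The true routine returns the same answer whenever it is optimal over $\mathcal G$.

In setting 1, the contexts are independent and uniform, $y_1=0$, and $y_t=f_2(x_t)f_1(x_{t-1})$ for $t\ge2$. The expert answers $y_t$ whatever state is queried. In setting 2, $x_1$ is uniform, $x_t=x_1$, and $y_t=f_1(x_1)f_2(x_1)$. There, a reset either starts a fresh episode or repeats an old one.

**The learner.** Run the learner with the decoy routine, and then draw one evaluation episode. With probability $1-o(1)$, all independently drawn contexts are distinct. On that event, conditional on $f_1$ and the contexts, the newly revealed nonzero labels are independent uniform signs, since each contains a fresh value of $f_2$. The same holds with $f_1$ and $f_2$ exchanged. So for each $i$ separately, the transcript is independent of $f_i$ up to total variation $o(1)$.

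Consider a query that is independent of $f_i$. Let $f^\circ$ be the decoy answer, and let $r\in\mathbb R^{\mathcal X}$ be the negative gradient of the empirical loss at $f^\circ$. Optimality over $K$ gives

$$\langle r,f^\circ\rangle\ge\max_{f\in K_0}\langle r,f\rangle=\min_{r=r'+r''}\big(\|r'\|_1+\sqrt q\,\|r''\|_2\big).$$

The equality is the formula for the support function of an intersection; this splitting of a Rademacher sum is used in [20].

By convexity of the loss, a function in $[-1,1]f_i$ can beat $f^\circ$ only if $|\langle r,f_i\rangle|>\langle r,f^\circ\rangle$. For the minimizing split, this forces $|\langle r'',f_i\rangle|>\sqrt q\|r''\|_2$. By Hoeffding's inequality, that has probability at most $2e^{-q/2}$.

A union bound over both values of $i$ and $2^{q/4}$ queries shows that the true and decoy runs agree with probability $1-o(1)$. In the decoy run, the nonzero evaluation labels are uniform signs independent of the learner's actions, again up to $o(1)$. We may clip those actions to $[-1,1]$ without increasing the loss. The expected loss is thus at least $49/50-o(1)$ in setting 1, and at least $1-o(1)$ in setting 2.

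**The policy $\pi$.** Its roll-out is

$$a_t=\sum_{j=0}^{t-1}2^{-j-1}f_1(x_{t-j})\prod_{i=0}^{j-1}f_2(x_{t-i}).$$

In setting 1 with distinct contexts, these products of signs are orthonormal over the draw of $f_1,f_2$, and the one with $j=1$ equals $y_t$. The mean loss is $1/4$ at $t=1$ and at most $1-\frac12+\frac13=\frac56$ afterward. So the mean of $J(\pi)$ is at most $5/6+o(1)$.

In setting 2, $a_t=f_1\,(1-(f_2/2)^t)/(2-f_2)$, with both functions evaluated at $x_1$. Averaging over $f_2=\pm1$, the loss at time $t$ is

$$\tfrac89+\tfrac59\,4^{-t}-\tfrac49\,(-\tfrac12)^t.$$

The last two terms sum over $t\le T$ to less than $1/2$. So the mean of $J(\pi)$ is at most $8/9+1/100$.

In both settings the mean gap exceeds $1/10$ for large $q$. Some choice of $f_1,f_2$ therefore has a gap at least that large. □
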